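# The Subsample Bootstrap Threshold for Pareto Type Tails: A Short Consistency Proof and the Search Range It Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

Danielsson and de Vries (1997) estimate the start of a heavy tail by minimizing the subsample bootstrap mean square of the difference between two tail index estimators. This paper gives a short proof of their main theorem, that the estimated threshold is asymptotic in probability to the optimal one. The data are i.i.d. with a Pareto type tail of index $\alpha$ and a non-zero second order power term. The proof rests on an algebraic identity and Doob's inequality. It needs no density and allows any resample size $n_1\to\infty$ with $n_1/n\to0$. Resamples without exceedances are discarded, and the search runs from a sufficiently large constant to any level $o(n^{1/\alpha})$ beyond the optimum. The original statement names no search range, and we show that in general neither limit can be dropped.

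## 1 Introduction

Estimates of extreme losses in insurance and finance are built from the observations above a high threshold. A low threshold produces bias and a high one produces variance, and the best compromise depends on unknown tail parameters. Belzile and Davison (2026) survey the many selection rules in use.

Hall (1990) proposed to estimate the mean squared error of the Hill (1975) estimator from resamples smaller than the sample. His method needs a pilot estimate and knowledge of the second order parameter. Danielsson and de Vries (1997) removed both requirements by bootstrapping the difference $z$ between the moment ratio estimator of Danielsson, Jansen and de Vries (1996) and the Hill estimator. Their main result, Theorem 7, says that the minimizer of the bootstrap mean of $z^2$ is consistent for the optimal threshold. Their argument linearizes $z$ and evaluates the resulting sums term by term. It does not bound the mean square of the Taylor remainder, nor does it establish the uniformity in the threshold that is needed to locate a minimum.

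The closest other work is Danielsson, de Haan, Peng and de Vries (2001), whose line of proof is followed by Draisma, de Haan, Peng and Pereira (1999). It treats a companion procedure, in which one selects a number of order statistics, under a general second order condition. That proof goes through upper class bounds for the uniform empirical distribution function, and takes $n_1=O(n^{1-\varepsilon})$. Drees and Kaufmann (1998) obtain a different selection rule from a law of the iterated logarithm. The present paper concerns the threshold procedure of Theorem 7 only.

Our proof separates the resampling from the sampling. We first approximate the mean square of $z$ under an *arbitrary* distribution, with an error controlled by two moments of the log excesses. This bound applies to the empirical distribution as it stands, so no limit theory for the bootstrap is needed. It then remains to compare a few empirical moments with their population values, and Doob's inequality does this for all thresholds at once. The proof uses no order statistics, quantile processes, almost sure rates or central limit theorem.

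The individual tools are known. Conditioning on the number of exceedances is as in Goldie and Smith (1987). The martingale is classical, see Shorack and Wellner (1986). The constants in subsection 2.3 are those of Danielsson and de Vries (1997), and we derive them again to keep the proof self-contained.

## 2 Theory

Subsections 2.1 to 2.3 introduce the model, the statistic and the optimal threshold. Subsection 2.4 proves the main theorem from two lemmas, whose proofs are in Appendix A.

### 2.1 Regular Variation

Let $X_1,\dots,X_n$ be i.i.d. with distribution function $F$, and put $p(x)=1-F(x)$. We assume that

$$p(x)=ax^{-\alpha}\left[1+bx^{-\beta}+o(x^{-\beta})\right]\quad\text{as }x\to\infty,\qquad a,\alpha,\beta>0,\quad b\neq0. \tag{1}$$

The density expansion assumed by Danielsson and de Vries implies (1) by integration. The condition $b\ne0$ is implicit in their theorem, whose target threshold is zero otherwise.

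For $s>0$ let $Y$ be distributed as $\log(X/s)$ given $X>s$. Its moments are

$$\mu_k(s)=E[Y^k]=\int_0^\infty ky^{k-1}\,\frac{p(se^y)}{p(s)}\,dy. \tag{2}$$

On any half line $[s_0,\infty)$ with $s_0>0$, the function $x^\alpha p(x)$ lies between two positive constants. By (2), so does each $\mu_k$.

### 2.2 The Difference Statistic

Suppose a sample has $M\ge1$ observations above $s$, with log excesses $Y_1,\dots,Y_M$. Define

$$u_k=\frac1M\sum_{i=1}^M Y_i^k,\qquad w_1=u_1,\qquad w_2=\frac{u_2}{2u_1},\qquad z=w_2-w_1 .$$

Here $w_1$ is the Hill estimator and $w_2$ the moment ratio estimator of $1/\alpha$. The population value of $z$ and the variance of its linear part are

$$\theta=\frac{\mu_2}{2\mu_1}-\mu_1,\qquad \sigma^2=\operatorname{Var}\left[\frac{Y^2}{2\mu_1}-\Big(1+\frac{\mu_2}{2\mu_1^2}\Big)Y\right]. \tag{3}$$

Both are smooth functions of $\mu_1,\dots,\mu_4$ on $\{\mu_1>0\}$.

### 2.3 Optimal Choice of the Threshold

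By (1), as $s\to\infty$ and uniformly in $y\ge0$,

$$\frac{p(se^y)}{p(s)}=e^{-\alpha y}\left[1+b(e^{-\beta y}-1)s^{-\beta}+o(s^{-\beta})\right].$$

With $\rho=\alpha/(\alpha+\beta)$, formula (2) gives

$$\mu_k(s)=k!\,\alpha^{-k}\left[1+b(\rho^k-1)s^{-\beta}+o(s^{-\beta})\right].$$

Substitution in (3) yields

$$s^\beta\theta(s)\to c:=\frac{b(1-\rho)^2}{\alpha}\neq0,\qquad \sigma^2(s)\to\frac{6-12+8-1}{\alpha^2}=\frac1{\alpha^2}. \tag{4}$$

The asymptotic mean squared error of $z$ at sample size $N$ is $c^2s^{-2\beta}+s^\alpha/(a\alpha^2N)$. Its minimizer $\bar s_N$ is given by

$$\bar s_N^{\,\alpha+2\beta}=2a\alpha\beta c^2N=\frac{2ab^2\beta^5}{\alpha(\alpha+\beta)^4}\,N. \tag{5}$$

This is the threshold $\bar s_N(z)$ of Danielsson and de Vries.

### 2.4 Estimation of the Threshold

Draw $R$ resamples of size $n_1$ with replacement from the data. At each $s<\max_iX_i$, average $z^2$ over the resamples for which it is defined, that is, those with $M\ge1$. As $R\to\infty$ the average tends almost surely to

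$$Q_n(s)=E^*\left[z^2\mid M\ge1\right], \tag{6}$$

where the star denotes resampling given the data. There are only finitely many possible resamples and the relative frequency of each converges, so the ratio of the average to $Q_n(s)$ tends to one uniformly in $s$. As in the original theorem, we let $R\to\infty$ first and work with $Q_n$.

The idea is that $Q_n$ is an ordinary mean square, computed under the empirical distribution. The first lemma shows that any such mean square is close to squared bias plus variance when many exceedances are expected, and is not small when few are.

**Lemma 1** *Take $N$ i.i.d. draws from any distribution, and a threshold $s>0$ with exceedance probability $p>0$. Let $\mu_k,\theta,\sigma^2$ refer to this distribution, and suppose that $\mu_1\ge1/K$ and $\mu_8\le K$. Put $\lambda=Np$ and $Q=E[z^2\mid M\ge1]$. Then*

*(a) $Q\ge(1-p)^N\mu_2/4$;*

*(b) if $\lambda\ge1$, then for a constant $C$ depending only on $K$,*

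$$\left|\sqrt Q-\sqrt{\theta^2+\sigma^2/\lambda}\right|\le C\lambda^{-5/6}. \tag{7}$$

Write $\hat p,\hat\mu_k,\hat\theta,\hat\sigma^2$ for the quantities computed from the empirical distribution of $X_1,\dots,X_n$. The second lemma shows that their errors are governed by the full sample size $n$. They are therefore negligible on the scale set by $n_1$. For fixed $s_0>0$ put

$$\Delta_n(t)=\sup_{s_0\le s\le t}\left\{\left|\frac{\hat p(s)}{p(s)}-1\right|+\sum_{k=1}^8\left|\hat\mu_k(s)-\mu_k(s)\right|\right\},$$

with $\Delta_n(t)=\infty$ if $\hat p(t)=0$.

**Lemma 2** *Suppose (1) holds. If the constants $t_n\ge s_0$ satisfy $t_n^\alpha/n\to0$, then $\Delta_n(t_n)=O_p\big(\sqrt{t_n^\alpha/n}\big)$.*

We require the lower limit $s_0$ of the search to satisfy

$$\inf_{s\ge s_0}s^\beta|\theta(s)|>0. \tag{8}$$

By (4), every sufficiently large $s_0$ does so.

**Theorem 1** *Suppose (1) holds, $n_1\to\infty$ and $n_1/n\to0$. Let $s_0>0$ satisfy (8), and let $t_n\ge\bar s_{n_1}$ be constants with $t_n=o(n^{1/\alpha})$. If $\hat s_{n_1}$ minimizes $Q_n$ over $[s_0,t_n]$, then*

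$$\hat s_{n_1}/\bar s_{n_1}\to1\quad\text{in probability.}$$

*The same is true of any estimator which lies in $[s_0,t_n]$ with probability tending to one and satisfies*

$$Q_n(\hat s_{n_1})\le(1+o_p(1))\,Q_n(\bar s_{n_1}). \tag{9}$$

The second form covers the case where the minimum is not attained.

**Proof.** Write $\bar s=\bar s_{n_1}$ and $\hat s=\hat s_{n_1}$, and put $\tau_n=\bar s\,(n/n_1)^{1/(2\alpha)}$. Then $\tau_n/\bar s\to\infty$, while $\bar s^{2\beta}\tau_n^\alpha/n=O(\sqrt{n_1/n})\to0$ by (5). Lemma 2 gives

$$\Delta_n(t_n)\to0,\qquad \bar s^{\beta}\Delta_n(\tau_n)\to0 \tag{10}$$

in probability. Every subsequence has a further subsequence along which, almost surely, (10) holds, (9) holds with $o(1)$, and eventually $\hat s\in[s_0,t_n]$. It suffices to show that $\hat s/\bar s\to1$ for each such subsequence and outcome. The rest of the argument is deterministic.

By (10), Lemma 1 eventually applies to the empirical distribution with one $K$ for all $s\in[s_0,t_n]$. By (10) and the smoothness of (3), $\hat\sigma^2-\sigma^2\to0$ uniformly on $[s_0,t_n]$, and $\bar s^\beta(\hat\theta-\theta)\to0$ uniformly on $[s_0,\tau_n]$.

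We claim that whenever $s=s_n\in[s_0,t_n]$ and $s/\bar s\to x\in[0,\infty]$ along a subsequence,

$$\bar s^{2\beta}Q_n(s)\to\Psi(x):=c^2\left(x^{-2\beta}+\frac{2\beta}{\alpha}x^\alpha\right), \tag{11}$$

where $\Psi(0)=\Psi(\infty)=\infty$. Put $\lambda=n_1\hat p(s)$. By (5),

$$\frac{\bar s^{2\beta}}{\lambda}=2\alpha\beta c^2\left(\frac s{\bar s}\right)^{\alpha}\frac{as^{-\alpha}}{\hat p(s)}. \tag{12}$$

The last factor is bounded, and it tends to one if $s\to\infty$.

*Suppose $x<\infty$.* Then eventually $s\le\tau_n$. Also (12) is bounded, so $\lambda\to\infty$ and $\bar s^\beta\lambda^{-5/6}\to0$. Hence (7) gives

$$\bar s^\beta\sqrt{Q_n(s)}=\left\{\left[(\bar s/s)^\beta s^\beta\theta(s)+o(1)\right]^2+\hat\sigma^2(s)\,\frac{\bar s^{2\beta}}\lambda\right\}^{1/2}+o(1).$$

For $x>0$ this tends to $\sqrt{\Psi(x)}$ by (4) and (12). For $x=0$ it diverges by (8).

*Suppose $x=\infty$.* By passing to subsequences we may assume that $\lambda$ either tends to infinity or stays bounded. In the first case (7) gives $\sqrt{\lambda Q_n(s)}\ge\hat\sigma(s)-o(1)\to1/\alpha$, while (12) diverges. In the second case Lemma 1(a) gives $Q_n(s)\ge(1-\lambda/n_1)^{n_1}\hat\mu_2(s)/4$, which stays away from zero. In both cases $\bar s^{2\beta}Q_n(s)\to\infty$. This proves (11).

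Now let $x\in[0,\infty]$ be a limit point of $\hat s/\bar s$. By (9), and by (11) applied to $\hat s$ and to $\bar s$, we have $\Psi(x)\le\Psi(1)$. Since $\Psi'(x)=2\beta c^2(x^{\alpha-1}-x^{-2\beta-1})$, the function $\Psi$ has its only minimum at $1$. Hence $x=1$. ∎

**Remark 1** Danielsson and de Vries take $n_1=O(n^{1-\varepsilon})$, and their proof considers thresholds $s=o(\bar s_n)$. The first condition implies $n_1/n\to0$. Since $\bar s_n=o(n^{1/\alpha})$, our upper limit includes all the thresholds they consider. The lower limit is discussed in Section 3.

**Remark 2** One might set $z=0$ on resamples with $M=0$ instead of discarding them. This multiplies $Q_n(s)$ by a factor between $1-e^{-\lambda}$ and $1$. If $t_n=O(n_1^{1/\alpha})$, the factor stays away from zero, and it tends to one when $\lambda\to\infty$. For such $t_n$, both (11) and Theorem 1 therefore hold under this convention too.

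**Remark 3** A valid search range can be chosen without knowing $F$. Let $X_{(k)}$ be the $k$-th largest observation, and search between $X_{(\lceil n/\log n_1\rceil)}$ and $X_{(\lceil n/n_1\rceil)}$. If $k\to\infty$ and $k/n\to0$, Chebyshev's inequality for the exceedance counts gives $X_{(k)}/(an/k)^{1/\alpha}\to1$ in probability. The two limits are thus asymptotic to $(a\log n_1)^{1/\alpha}$ and $(an_1)^{1/\alpha}$. With probability tending to one the range contains $\bar s_{n_1}$ and lies in $[s_0,2(an_1)^{1/\alpha}]$, so the second form of Theorem 1 applies.

The step back to the full sample size is the double bootstrap of Danielsson and de Vries.

**Corollary 1** *Let $n_2=\lfloor n_1^2/n\rfloor\to\infty$, and suppose that $\hat s_{n_1}$ and $\hat s_{n_2}$ both meet the conditions of Theorem 1. Then $\hat s_{n_1}^2/(\hat s_{n_2}\bar s_n)\to1$ in probability.*

**Proof.** By (5), $\bar s_{n_1}^2/(\bar s_{n_2}\bar s_n)\to1$. Apply Theorem 1 twice. ∎

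## 3 The Search Range

Read as a statement about minimization over all thresholds, the original theorem is false. This section, which is not needed for Theorem 1, shows what goes wrong at either end.

For $s$ just below the sample maximum, every exceedance in a resample equals $X_{(1)}$. Hence $Q_n(s)=\frac14\log^2(X_{(1)}/s)$, which tends to zero as $s\uparrow X_{(1)}$. The search must therefore stop short of $X_{(1)}$, which is of order $n^{1/\alpha}$. Theorem 1 allows every smaller order.

At the lower end there is an exact criterion, which also settles when the search may start at zero. Its proof is in Appendix A.

**Theorem 2** *Let $F$ be continuous and satisfy (1), and let $n_1$ and $t_n$ be as in Theorem 1. Let either $J=[s_0,\infty)$ with any $s_0>0$, or $J=(0,\infty)$. In the latter case assume $E[\log^2X;\,X>0]<\infty$. Suppose $\hat s_{n_1}$ minimizes $Q_n$ over $J\cap(0,t_n]$ up to a factor $1+o_p(1)$. Then $\hat s_{n_1}/\bar s_{n_1}\to1$ in probability if and only if $\theta$ has no zero in $J$.*

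Zeros do occur. Take

$$p(x)=\tfrac14(1+x)^{-1}+\tfrac34(1+x)^{-2},\qquad x\ge0 .$$

This satisfies (1), and also the density expansion of Danielsson and de Vries, with $a=1/4$, $\alpha=\beta=1$ and $b=2$. By (4), $\theta(s)>0$ for large $s$. On the other hand $\theta=\operatorname{Var}[Y]/(2\mu_1)-\mu_1/2$. As $s\downarrow0$, the variance tends to $\operatorname{Var}[\log X]<\infty$ and $\mu_1\to\infty$, so $\theta\to-\infty$. By continuity $\theta$ has a zero, and a search that starts below it is inconsistent.

## 4 Conclusion

For tails of the form (1), consistency of the subsample bootstrap threshold follows from a finite sample bound on the mean square of $z$ and a maximal inequality for the empirical tail. The resample size need only satisfy $n_1\to\infty$ and $n_1/n\to0$. The search must stay below the order of the sample maximum, and above any fixed threshold at which the two estimators have equal population values.

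## A Mathematical Derivations

We write $\|\cdot\|_q$ for the $L^q$ norm, and $C$ for constants that may change from line to line. Two standard facts are used.

First, if $\bar\xi$ is the average of $m$ i.i.d. centered variables $\xi_i$ and $q$ is even, then $\|\bar\xi\|_q\le C_q\|\xi_1\|_q\,m^{-1/2}$. Indeed, in the expansion of $E(\sum\xi_i)^q$ only terms in which no index occurs exactly once survive. There are $O(m^{q/2})$ of these, and each is at most $E|\xi_1|^q$.

Second, Doob's inequality states that a right continuous square integrable martingale $(W_x)_{s_0\le x\le t}$ satisfies $E[\sup_xW_x^2]\le4E[W_t^2]$.

**Proof of Lemma 1.** The count $M$ is binomial $(N,p)$. Given $M=m$, the log excesses are $m$ i.i.d. copies of $Y$.

(a) If $M=1$ then $z=-Y_1/2$. Since $P(M\ge1)\le Np$, we have $P(M=1\mid M\ge1)\ge(1-p)^{N-1}$. The bound follows.

(b) Condition first on $M=m\ge1$, and put

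$$r=\frac{\mu_2}{2\mu_1},\qquad g=\frac{u_2/2-ru_1}{\mu_1},\qquad h=1-\frac{u_1}{\mu_1}.$$

Both $g$ and $h$ are averages of $m$ i.i.d. centered variables, so $\|g\|_4+\|h\|_6\le Cm^{-1/2}$. From the definitions, $w_2-r=g+(w_2-r)h$. Substitute this identity into itself once and subtract $w_1=\mu_1-\mu_1h$ to get

$$z=L+T,\qquad L=\theta+g+\mu_1h,\qquad T=gh+(w_2-r)h^2. \tag{13}$$

By (3), $E[L^2\mid M=m]=\theta^2+\sigma^2/m$ exactly. The random denominator in $w_2$ is harmless, because $0\le w_2\le\max_iY_i$ and so $\|w_2\|_6\le(m\mu_6)^{1/6}$. By Hölder's inequality,

$$\|T\|_2\le\|g\|_4\|h\|_4+\|w_2-r\|_6\|h\|_6^2\le Cm^{-5/6}.$$

It remains to average over $M$. Write $E'$ for expectation given $M\ge1$, an event of probability at least $1-e^{-\lambda}>1/2$. For $m\ge1$ we have $m^{-2}\le6/[(m+1)(m+2)]$, so

$$E'[M^{-2}]\le\frac{12}{(N+1)(N+2)p^2}\sum_{m=0}^N\binom{N+2}{m+2}p^{m+2}(1-p)^{N-m}\le\frac{12}{\lambda^2}.$$

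Put $\nu=E'[1/M]$. The triangle inequality in $L^2$ applied to (13), followed by Jensen's inequality, gives

$$\left|\sqrt Q-\sqrt{\theta^2+\sigma^2\nu}\right|\le C\left(E'[M^{-5/3}]\right)^{1/2}\le C\lambda^{-5/6}.$$

Finally $E'[(M-\lambda)^2]\le2\lambda$, so by the Cauchy–Schwarz inequality

$$|\lambda\nu-1|\le E'\big[|\lambda-M|/M\big]\le\sqrt{24/\lambda}.$$

Replacing $\nu$ by $1/\lambda$ thus changes $\sqrt{\theta^2+\sigma^2\nu}$ by at most $\sigma|\sqrt\nu-\lambda^{-1/2}|\le\sigma\lambda^{-1/2}|\lambda\nu-1|\le C/\lambda$. ∎

**Proof of Lemma 2.** Let $\mathcal F_x$ be generated by the events $\{X_i>v\}$ with $v\le x$ and $i\le n$. For $x<x'$,

$$P(X_i>x'\mid\mathcal F_x)=\mathbf 1\{X_i>x\}\,p(x')/p(x).$$

Hence $W_x=\hat p(x)/p(x)-1$ is a right continuous martingale, and $E[W_x^2]\le1/(np(x))$. Put $D(t)=\sup_{s_0\le x\le t}|W_x|$. Doob's inequality gives

$$E[D(t)]\le C\sqrt{t^\alpha/n}\qquad\text{for all }t\ge s_0. \tag{14}$$

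Apply (2) to $F$ and to the empirical distribution, and use $p(se^y)/p(s)\le Ce^{-\alpha y}$. For all $s\in[s_0,t]$ with $\hat p(s)>0$,

$$\left|\frac{\hat p(s)}{p(s)}\hat\mu_k(s)-\mu_k(s)\right|\le I_k(t):=C\int_0^\infty y^{k-1}e^{-\alpha y}D(te^y)\,dy.$$

The bound does not depend on $s$, and by (14)

$$E[I_k(t)]\le C\sqrt{t^\alpha/n}\int_0^\infty y^{k-1}e^{-\alpha y/2}\,dy\le C\sqrt{t^\alpha/n}.$$

The event $D(t_n)\le1/2$ has probability tending to one. On this event, for all $s\in[s_0,t_n]$,

$$|\hat\mu_k(s)-\mu_k(s)|\le2I_k(t_n)+2\mu_k(s)D(t_n).$$

Since $\mu_k$ is bounded, Markov's inequality completes the proof. ∎

**Proof of Theorem 2.** Write $\bar s=\bar s_{n_1}$ and $\hat s=\hat s_{n_1}$.

Suppose $\theta(s_*)=0$ for some $s_*\in J$. Lemma 2 at the single threshold $s_*$ gives $\hat\theta(s_*)=O_p(n^{-1/2})$, and then (7) gives $Q_n(s_*)=O_p(1/n_1)$. Since $\bar s^{2\beta}/n_1\to0$, it follows that $\bar s^{2\beta}Q_n(\hat s)\to0$ in probability. If $\hat s/\bar s\to1$ in probability, then (11), used with any lower limit satisfying (8), gives the limit $\Psi(1)>0$ along a subsequence. This is a contradiction.

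Suppose next that $\theta$ has no zero in $J$. By (2) and dominated convergence, $\theta$ is continuous. Together with (4), this shows that (8) holds for every lower limit in $J$. For $J=[s_0,\infty)$, Theorem 1 now applies directly.

For $J=(0,\infty)$, note that $Q_n(\bar s)\to0$ in probability by (11). It is enough to find $s_1>0$ such that $\inf_{s\le s_1}Q_n(s)\ge1/2$ with probability tending to one. Then $P(\hat s\ge s_1)\to1$, and Theorem 1 applies with lower limit $s_1$.

Let $B=1+E[\log^2X;\,X>0]$, and consider the event that the resample satisfies

$$\sum_{X_i^*>0}\log^2X_i^*\le4Bn_1\qquad\text{and}\qquad\#\{i:X_i^*>1\}\ge n_1p(1)/2 .$$

Apply the law of large numbers to the data, and the inequalities of Markov and Chebyshev to the resample. With probability tending to one, this event has bootstrap probability at least $1/2$. On it, for every $s\le1$, we have $M\ge1$, and the mean of $\log^2X_i^*$ over the exceedances is at most $H^2:=8B/p(1)$. Therefore $u_2-u_1^2\le H^2$ and $u_1\ge\log(1/s)-H$. For $s\le s_1:=e^{-2H-2}$ we obtain $u_1\ge H+2$ and

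$$z=\frac{u_2-u_1^2}{2u_1}-\frac{u_1}2\le\frac H2-\frac{H+2}2=-1.$$

Hence $Q_n(s)\ge1/2$ for all $s\le s_1$. ∎
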